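# The Price of Learnability in Semantic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic receiver can learn an unknown source distribution only if the effective transmission matrix has full column rank, and encoders designed for low distortion may not provide it. This paper asks how much learnability can be bought by revising an arbitrary encoder so that no decoder's distortion changes by more than a fraction $\varepsilon$ of its range. With $N$ meanings, $M\le 2N$ messages and $m=M-N+1$, we determine the best guarantees up to logarithmic factors. The smallest singular value can always be raised to $\varepsilon(m^{1/4}/\sqrt M+m/M)$. The mean squared error after $T$ observations can always be lowered to $\min\{M^{1/3},M/m\}/(\varepsilon^2T)$. For small $\varepsilon$, there are encoders for which no revision and no estimator does better. A language without spare messages therefore pays a factor $N^{1/3}$ in worst-case sample complexity. This factor persists until there are about $N^{2/3}$ spare messages, and disappears only when a constant fraction of the messages are spare.

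## I. Introduction

A semantic language is costly to replace once decoders have been built around it. The language exploitation framework of [2] therefore treats the language as given and asks how well it can be used. Within this framework, Lahoud and Khawam [1] study a receiver that learns the distribution of meanings from the messages it observes. They show that learning is possible exactly when the effective transmission matrix has full column rank, and they bound the error through its smallest singular value. They also observe that an encoder with low distortion can be singular or nearly so.

This paper asks what it costs to repair such an encoder. The designer may change each meaning's message distribution by $\varepsilon$ in total variation, so that all existing decoders keep working. Full rank is then easy to restore, but fast learning is not. The obvious repair, mixing in an identity encoder, can leave the smallest singular value exponentially small in the number of meanings (Section V).

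We find the worst-case exchange rate between distortion and learnability up to logarithmic factors, both for the smallest singular value and for the minimax estimation error. Both rates change behavior at $N^{2/3}$ spare messages. The reason is a rigidity property that we prove for Gaussian matrices. A perturbation with small $\ell_1$ column norms, even one chosen after seeing the matrix, cannot open a gap at zero much wider than $N^{-1/3}$ in its singular values.

## II. Related Work

Decoding with a prior estimated from past outputs is an empirical Bayes problem [3]. In that setting, as in [1], the observation kernel is given. The bounds of [1] say nothing about a singular encoder, and do not quantify the conflict between distortion and learnability.

Numerical linear algebra regularizes matrices by random noise [4], [5] or by adaptive perturbations [6], usually under a spectral-norm budget. Scaled to our column budget, the Gaussian noise of [4] gives a square matrix a smallest singular value of order $\varepsilon N^{-3/2}$. Adding a multiple of the polar factor gives $\varepsilon/\sqrt M$, but can create negative probabilities.

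Restricted invertibility selects well-conditioned columns from a given family. Our Theorem 1 extends the Laguerre polynomial argument of Marcus, Spielman and Srivastava [7], [8] to allow an arbitrary fixed summand. The polynomial that appears is a rectangular additive convolution [9]. Our other constructions use determinant maximization as in optimal design [10]. They also borrow an idea used in Giannopoulos's bound on the Banach–Mazur distance to the cube [11]: treat most directions with sparse vectors and the remainder with dense ones.

Our converse follows the strategy used for random polytopes by Szarek [12], Tikhomirov [14] and Friedland [15], [16], which discretizes an $\ell_1$-bounded matrix and takes a union bound over very unlikely Gaussian events. Those works concern bases inscribed in a Gaussian polytope. We need the intermediate singular values of a Gaussian matrix under additive perturbation, and prove the required estimate here. To our knowledge, the rates below have not been determined before.

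## III. System Model

### A. Sequential Transmission Model

We use the model of [1]. There are $N\ge2$ meanings and $M\ge N$ messages, and we put
$$m=M-N+1 .$$
An encoder is a column-stochastic matrix $U\in\mathbb R^{M\times N}$, and a channel is a column-stochastic matrix $C\in\mathbb R^{M\times M}$. Meanings are drawn independently from an unknown prior $p$. The receiver sees $T$ independent samples from $CUp$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{1\to1}$ for the largest $\ell_1$ norm of a column. Singular values are listed in increasing order, $\sigma_{\min}=s_1\le s_2\le\cdots$. The letters $c$ and $K$, with or without subscripts, denote positive absolute constants, and $a\lesssim b$ means $a\le Kb$.

### B. Encoder Revision Problem

For $0<\varepsilon\le1$, an encoder $U'$ is an *$\varepsilon$-revision* of $U$ if
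$$\tfrac12\|U'-U\|_{1\to1}\le\varepsilon .$$
For every prior, channel, decoder and distortion measure with values in $[0,d_{\max}]$, such a revision changes the expected distortion by at most $\varepsilon d_{\max}$. This property characterizes $\varepsilon$-revisions, as one sees from point-mass priors and two-valued decoders over a perfect channel.

### C. Performance Metrics

The best conditioning and the best estimation error available within the budget are
$$\sigma^*(U,\varepsilon)=\max_{U'}\sigma_{\min}(CU'),\qquad \mathcal R_T(U,\varepsilon)=\inf_{U',\,\hat p}\ \sup_p\ \mathbb E\|\hat p-p\|^2 .$$
Here $U'$ ranges over the $\varepsilon$-revisions of $U$, and $\hat p$ over all estimators based on $T$ samples from $CU'p$.

### D. Key Assumptions

1. The revision is chosen without knowledge of $p$ and is used for all transmissions.
2. The receiver knows the revised encoder.
3. The channel is perfect, $C=I$, except in Section IV-E.

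No assumption is made on the rank of $U$.

## IV. Encoder Revision Theory for Semantic Communication

### A. Restoring Learnability

Our first result shows that spare messages always allow a repair, even if $U$ already uses every message.

**Theorem 1 (Repair by Mixing).** *For every encoder $U$ and every $0<\varepsilon\le1$, there is a deterministic encoder $E$ with*
$$\sigma_{\min}\big((1-\varepsilon)U+\varepsilon E\big)\ge\varepsilon\big(1-\sqrt{N/M}\big).$$

*Proof.* We may assume $M>N$. We show that for every real $M\times N$ matrix $X$, some deterministic encoder $E$ has $\sigma_{\min}(X+E)\ge1-\sqrt{N/M}$. The theorem is the case $X=(1-\varepsilon)U/\varepsilon$.

Draw the columns of $E$ independently and uniformly from $e_1,\dots,e_M$. Let $Y$ be the projection of $\sqrt M(X+E)$ onto $\mathbf 1^\perp\cong\mathbb R^{M-1}$. Its columns are independent with identity covariance. By the Cauchy–Binet formula,
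$$f(x):=\mathbb E\det(Y^\top Y-xI)=\sum_{|\mathcal I|=|\mathcal J|}(-x)^{N-|\mathcal J|}\,\mathbb E\det(Y_{\mathcal I\mathcal J})^2 .$$
Each squared minor is quadratic in each of its columns. Hence $f$ is unchanged if the centered columns are replaced by standard Gaussian vectors. By rotation invariance we may then take $\mathbb EY$ diagonal, with entries $\xi_j$. Distinct minors of a standard Gaussian matrix are orthogonal in $L^2$, and a minor of order $i$ has second moment $i!$. Expanding gives
$$f(x)=\sum_{\mathcal J\subseteq[N]}\Big(\prod_{j\in\mathcal J}\xi_j^2\Big)\,g_{N-|\mathcal J|}(x),\qquad g_n(x)=\sum_{i=0}^n(-x)^{n-i}\binom ni\binom{n+a}{i}i!,$$
where $a=M-N-1$.

The polynomial $g_n$ is $n!$ times the Laguerre polynomial $L_n^{(a)}$, whose zeros exceed $(\sqrt{n+a+1}-\sqrt n)^2$ [8, Thm. 3.2]. For $n\le N$ this is at least $(\sqrt M-\sqrt N)^2$. Thus $f(x)>0$ for all $x\le(\sqrt M-\sqrt N)^2$.

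For independent, finitely supported columns, $\mathbb E\det(xI-YY^\top)$ is real-rooted, and in some outcome the $N$th largest eigenvalue of $YY^\top$ is at least its $N$th largest root [7, Thm. 4.5], [8, Thm. 2.7]. That root is the smallest root of $f$. Hence some $E$ gives $\sigma_{\min}(Y)\ge\sqrt M-\sqrt N$. ∎

### B. Optimal Conditioning

With few spare messages, a revision can do much better than Theorem 1 guarantees.

**Theorem 2 (Fourth-Root Law).**

*(a) For every encoder $U$ and every $0<\varepsilon\le1$,*
$$\sigma^*(U,\varepsilon)\ge c\,\varepsilon\left(\frac mM+\frac{(1+m/\log M)^{1/4}}{\sqrt M}\right).$$

*(b) For every $0<\varepsilon\le M^{-3}$, there is an encoder $U$ with*
$$\sigma^*(U,\varepsilon)\le K\varepsilon\left(\frac mM+\frac{m^{1/4}\log^{3/4}(2m)}{\sqrt M}\right).$$

*Proof.* See Appendices A and C. ∎

The two bounds agree within a factor $O(\log M)$ for all $M\ge N$. They agree within a constant factor when $m$ is bounded and when $m\ge M^{2/3}\log M$. In the latter range, Theorem 1 has the optimal order.

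### C. Convergence Analysis

The smallest singular value describes only the hardest direction. The estimation error obeys a different law, governed by
$$\Gamma=\min\{M^{1/3},\,M/m\}.$$

**Theorem 3 (Cube-Root Law).**

*(a) For every encoder $U$, every $0<\varepsilon\le1$ and every $T\ge1$,*
$$\mathcal R_T(U,\varepsilon)\le\frac{K\,\Gamma\min\{\Gamma,\log M\}}{\varepsilon^2T}.$$
*The revision does not depend on $T$. The estimator is unbiased and affine in the empirical distribution.*

*(b) If $M\le2N$ and $0<\varepsilon\le M^{-3}$, there is an encoder $U$ such that, for all $T\ge M^3/\varepsilon^2$,*
$$\mathcal R_T(U,\varepsilon)\ge\frac{c\,\min\{M^{1/3}/\log M,\ M/m\}}{\varepsilon^2T}.$$

*Proof.* See Appendices A and C. ∎

Part (a) cannot be obtained from the smallest singular value alone. For $M=N$, inserting the optimal guarantee $\sigma_{\min}\asymp\varepsilon/\sqrt N$ into the estimate of [1] gives a squared error of order $N^2/(\varepsilon^2T)$. The sharper estimate $1/(\sigma_{\min}^2T)$ still gives $N/(\varepsilon^2T)$. The correct power is $N^{1/3}$.

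### D. Performance Impact

Let $D^*(U,p)$ be the least expected distortion under the original encoder when $p$ is known.

**Corollary 1 (Total Distortion Gap).** *For every $U$ and $T$, there are a revised encoder and a learning receiver whose expected distortion on transmission $T+1$ is, for every $p$, at most*
$$D^*(U,p)+Kd_{\max}\left(\frac{N\,\Gamma\log M}{T}\right)^{1/4}.$$

*Proof.* Use Theorem 3(a) and decode optimally for $\hat p$. The distortion of a fixed decoder is linear in the prior, with coefficients in $[0,d_{\max}]$. As in [1], using $\hat p$ therefore costs at most $2d_{\max}\|\hat p-p\|_1\le2d_{\max}\sqrt N\|\hat p-p\|$. The revision costs at most $\varepsilon d_{\max}$. Take $\varepsilon=(N\Gamma\log M/T)^{1/4}$. If this exceeds $1$, the claim is trivial. ∎

### E. Noisy Channels and Design Guidelines

**Corollary 2 (Noisy Channels).** *Let $C$ be any channel. Suppose that some column-stochastic $V\in\mathbb R^{M\times M_0}$, with $N\le M_0\le M$, has $\sigma_{\min}(CV)\ge\gamma>0$. Then every $U$ satisfies*
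$$\sigma^*(U,\varepsilon)\ge\gamma\varepsilon\big(1-\sqrt{N/M_0}\big).$$

*Proof.* Apply the proof of Theorem 1 to $X=\frac{1-\varepsilon}{\varepsilon}(CV)^\dagger CU$, and put $U'=(1-\varepsilon)U+\varepsilon VE$. Then $(CV)^\dagger CU'=\varepsilon(X+E)$ and $\|(CV)^\dagger\|\le1/\gamma$. ∎

A designer whose channel separates $2N$ messages can thus optimize the encoder for distortion first and restore learnability afterwards, with no loss that grows with $N$.

## V. Numerical Examples

The values in this section come from the formulas above, not from simulation.

Let $U$ send meaning $j$ to message $\min\{j+1,N\}$, so that it merges only the last two meanings. Mix it with weight $\varepsilon$ with the encoder that sends meaning $j$ to message $j$. Solving the bidiagonal system $U'v=e_1$ shows that
$$\sigma_{\min}(U')\le\varepsilon\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{N-2}.$$
For $N=30$, the size used in [1], and $\varepsilon=0.1$, this is below $10^{-27}$. With the same budget, Theorem 1 guarantees $0.029$ for every encoder when $M=60$, and $0.05$ when $M=120$.

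Table I shows how the worst-case rates depend on the spare vocabulary.

**Table I. Worst-case orders for small $\varepsilon$, logarithms omitted**

| $m$ | $\sigma^*/\varepsilon$ | $\varepsilon^2T\,\mathcal R_T$ |
|---|---|---|
| $1$ | $N^{-1/2}$ | $N^{1/3}$ |
| $N^{1/2}$ | $N^{-3/8}$ | $N^{1/3}$ |
| $N^{2/3}$ | $N^{-1/3}$ | $N^{1/3}$ |
| $N^{5/6}$ | $N^{-1/6}$ | $N^{1/6}$ |
| $N$ | $1$ | $1$ |

## VI. Conclusion

Every semantic encoder with at least as many messages as meanings can be made learnable at a small cost in distortion. We determined the worst-case exchange rate up to logarithms. Below $N^{2/3}$ spare messages, conditioning follows a fourth-root law and sample complexity a cube-root law.

Three questions remain open. The logarithmic gaps are not closed. The converses hold for $\varepsilon\le M^{-3}$, which rules out better guarantees uniform in $\varepsilon$ but not better ones at a fixed budget. Finally, our constructions are existence proofs, and we do not claim efficient algorithms for them.

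## Appendix A: Proofs of Theorems 2(a) and 3(a)

### 1) Reduction to real matrices

For an arbitrary real $M\times N$ matrix $X$, we will construct a matrix $E$ and a vector $b\ge0$ with
$$\|E\|_{1\to1}\le K_0,\qquad\|b\|_1\le K_0,\qquad E+b\mathbf 1^\top\ge0\ \text{ entrywise}.\tag{1}$$
Given $U$, take $\delta=\varepsilon/(8K_0)$ and $X=U/\delta$. Let $D$ be the diagonal matrix of column sums of $U+\delta E$. Its entries are within $\varepsilon/8$ of $1$. Then
$$U'=\frac{(U+\delta E)D^{-1}+2\delta b\mathbf 1^\top}{1+2\delta\|b\|_1}$$
is column-stochastic. It is an $\varepsilon$-revision, because $\|U'-U\|_{1\to1}\le(1+\frac97+4)\frac\varepsilon8$. We use it in two ways.

- If $b=0$, then $\sigma_{\min}(U')\ge\frac89\delta\,\sigma_{\min}(X+E)$.
- If $L(X+E)=I$, then $p=\delta^{-1}DL\big[(1+2\delta\|b\|_1)U'p-2\delta b\big]$. Replacing $U'p$ by the empirical distribution gives an unbiased affine estimator with

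$$\mathbb E\|\hat p-p\|^2\le\frac{2\max_i\|Le_i\|^2}{\delta^2T}.\tag{2}$$

### 2) A sparse step

Call $Y$ *admissible* if every column of $Y-X$ lies in $\{0,e_1,\dots,e_M\}$. For $Z=\operatorname{diag}(z_i)\succ0$, put
$$R=(YY^\top+Z)^{-1},\qquad S=I-Y^\top RY=(I+Y^\top Z^{-1}Y)^{-1}.$$
Note that $\operatorname{tr}(ZR)=M-N+\operatorname{tr}S$. We seek the property
$$R_{ii}\le\lambda\ \text{ for all }i,\qquad S_{jj}\le4/\lambda\ \text{ for all }j.\tag{3}$$

**Lemma 1.** *(i) For every $Z$, some admissible $Y$ and some $\lambda>0$ satisfy (3).*

*(ii) For every $\lambda\ge1$, some admissible $Y$ and some $Z$ satisfy (3) and $\lambda\operatorname{tr}Z\le m+4N/\lambda$.*

*Proof.* (i) Let $Y$ maximize $\det(YY^\top+Z)$, and put $\lambda=\max_iR_{ii}$. Write $x_j,y_j$ for the columns of $X,Y$, and let $R_j=(R^{-1}-y_jy_j^\top)^{-1}\succeq R$. The determinant equals $(1+y_j^\top R_jy_j)/\det R_j$, so $y_j$ maximizes $y^\top R_jy$ among its allowed values. By the triangle inequality, one of $x_j$ and $x_j+e_i$ has $y^\top R_jy\ge R_{ii}/4$. Hence $S_{jj}=(1+y_j^\top R_jy_j)^{-1}\le4/\lambda$.

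(ii) Maximize $\log\det(YY^\top+Z)-\lambda\operatorname{tr}Z$ jointly over admissible $Y$ and diagonal $Z\succeq\zeta I$, where $\zeta=1/(M\lambda^2)$. Optimality in $z_i$ gives $R_{ii}\le\lambda$, with equality if $z_i>\zeta$. If equality holds for some $i$, the proof of (i) gives (3). Otherwise $Z=\zeta I$ and $\operatorname{tr}S\le\operatorname{tr}(ZR)\le1/\lambda$, so (3) holds again. Finally,
$$\lambda\operatorname{tr}Z\le\operatorname{tr}(ZR)+\lambda M\zeta\le m+\operatorname{tr}S\le m+4N/\lambda.\qquad∎$$

### 3) A dense step

Put $\gamma_r=\min\{1,\sqrt{(\log M)/r}\}$.

**Lemma 2.** *Under (3), there are a matrix $\Delta$ and a vector $b$ with $|\Delta_{ij}|\le b_i$ and*
$$b_i\le K_1\gamma_mz_i,\qquad\|b\|_1^2\lesssim\frac{\operatorname{tr}Z\,\log M}{\lambda},\qquad\sigma_{\min}\big(R^{1/2}(Y+\Delta)\big)^2\ge\frac12 .$$

*Proof.* Let $\tilde Y=Z^{-1/2}Y$. Let the $\ell$ columns of $P$ be its right singular vectors with singular value below $1$. If $\ell=0$, take $\Delta=0$ and $b=0$. Otherwise, let the columns of $Q$ be an orthonormal basis for the orthogonal complement of the left singular vectors with singular value at least $1$. There are $r=M-N+\ell\ge m$ of them. We have
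$$PP^\top\preceq2S,\qquad QQ^\top\preceq2(I+\tilde Y\tilde Y^\top)^{-1}=2Z^{1/2}RZ^{1/2}.$$
Thus $\|P^\top e_j\|^2\le8/\lambda$ and $\|Q^\top e_i\|^2\le2\lambda z_i$.

Put $\Delta=2Z^{1/2}QOP^\top$, where $O$ is a uniformly random $r\times\ell$ matrix with orthonormal columns. For unit vectors $u,v$ we have $\mathbb P(|u^\top Ov|>t)\le2e^{-rt^2/2}$. By a union bound, some $O$ gives, for all $i$ and $j$,
$$|\Delta_{ij}|\le b_i:=K\gamma_r\sqrt{z_i/\lambda}\;\|Q^\top e_i\| .$$
The bound on $b_i$ follows. The bound on $\|b\|_1$ follows from Cauchy–Schwarz and $\sum_i\|Q^\top e_i\|^2=r$.

Finally,
$$\|R^{1/2}(Y+\Delta)v\|=\|(I+\tilde Y\tilde Y^\top)^{-1/2}(\tilde Y+2QOP^\top)v\|.$$
The map on the right sends the range of $P$ and its orthogonal complement to orthogonal subspaces. On each of the two, it multiplies norms by at least $1/\sqrt2$. ∎

### 4) Proof of Theorem 2(a)

Take $Z=zI$ with $z=1/(M\gamma_m)$. Apply Lemmas 1(i) and 2 to $X+(K_1/M)\mathbf 1\mathbf 1^\top$ in place of $X$. Since $|\Delta_{ij}|\le K_1/M$, the matrix $E=Y+\Delta-X$ is nonnegative and satisfies (1) with $b=0$. Since $R\preceq I/z$,
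$$\sigma_{\min}(X+E)^2\ge\frac z2=\frac{\max\{1,\sqrt{m/\log M}\}}{2M}.$$
Theorem 1 also gives $\sigma^*\ge\varepsilon(m-1)/(2M)$. The better of the two revisions proves the claim. ∎

### 5) Proof of Theorem 3(a)

**Few spare messages.** Apply Lemmas 1(ii) and 2 with $\lambda=(M\log M)^{1/3}+\sqrt{m\log M}$. Then
$$\|b\|_1^2\lesssim(m+4N/\lambda)\lambda^{-2}\log M\le5,$$
so $E=Y+\Delta-X$ satisfies (1). The left inverse $L=(R^{1/2}(Y+\Delta))^\dagger R^{1/2}$ has $\|Le_i\|^2\le2R_{ii}\le2\lambda$. By (2), this proves the claim when $m\le M^{2/3}$ or $M$ is bounded.

**Many spare messages.** Let $m>M^{2/3}$ with $M$ large, so that $\Gamma=M/m$. Theorem 1 and the pseudoinverse estimator give error $\lesssim\Gamma^2/(\varepsilon^2T)$. For the bound with $\Gamma\log M$, we use selected messages to carry a sketch of the directions that are hard to observe. We need two published results.

- *Restricted invertibility* [8, Thms. 2.7 and 4.4]. Let a finitely supported random vector have second moment matrix $\Sigma$, and let $k\le\kappa=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. Then some $k$ points of its support form a matrix with $\sigma_{\min}^2\ge(1-\sqrt{k/\kappa})^2\operatorname{tr}\Sigma$.
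- *Sparse embeddings* [17]. For $\beta<1/2$, there is a random matrix $\Xi$ with $O(d\log(d/\beta))$ rows, whose columns are unit vectors with $O(\log(d/\beta))$ nonzero entries, with the following property. On any fixed subspace of dimension at most $d$, the bounds $\frac12\|v\|\le\|\Xi v\|\le2\|v\|$ hold with probability at least $1-\beta$.

*Selecting messages.* Apply Lemma 1(ii) with $\lambda=K_2\Gamma\log M$, where $K_2$ is large. Then $\operatorname{tr}Z\le2m/\lambda$. Put $B=R^{1/2}Y$ and $a_i=R^{1/2}e_i$, so that $\|a_i\|^2\le\lambda$ and $BB^\top+\sum_iz_ia_ia_i^\top=I$. Let $\Pi$ be an orthogonal projection of rank $m-1$ with $\Pi B=0$. Then
$$\sum_iz_i\,\Pi a_ia_i^\top\Pi=\Pi,\qquad\sum_iz_i\|(I-\Pi)a_i\|^2=\operatorname{tr}S\le4N/\lambda .$$
Discard the indices with $\|(I-\Pi)a_i\|^2>16N/m$. Their total $z$-weight is at most $m/(4\lambda)$. What remains of the first sum therefore has trace at least $m/2$ and norm at most $1$.

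Draw $\Pi a_i$ from the remaining indices with probability proportional to $z_i$. This random vector has $\kappa\ge m/2$ and $\operatorname{tr}\Sigma\ge\lambda/4$. Restricted invertibility gives a set $\mathcal J$ of $k=2\lfloor m/16\rfloor$ remaining indices such that $H=\lambda^{-1/2}[a_i]_{i\in\mathcal J}$ satisfies
$$\sigma_{\min}(\Pi H)\ge\tfrac14,\qquad\|B^\top H\|_F^2\le\|(I-\Pi)H\|_F^2\le2N/\lambda .$$

*The hard directions.* Put $B_1=(I-HH^\dagger)B$. The matrix $I-B_1^\top B_1=S+B^\top HH^\dagger B$ is positive semidefinite with trace at most $36N/\lambda$. Its eigenvectors with eigenvalue above $1/2$ thus span a subspace $\mathcal V$ of dimension at most $72N/\lambda$. Let $\Pi_{\mathcal V}$ be the projection onto $\mathcal V$, and let $L_1=(B_1(I-\Pi_{\mathcal V}))^\dagger$. Then
$$L_1B=I-\Pi_{\mathcal V},\qquad L_1H=0,\qquad\|L_1\|\le\sqrt2 .$$

*The sketch.* Take $\beta=1/(2M)$. For large $K_2$ and $M$, a union bound gives one matrix $\Xi$ that embeds all $M$ subspaces $\mathcal V+\mathbb RL_1a_i$, has $\|\Xi\|_{1\to1}\lesssim\sqrt{\log M}$, and has $k/2$ rows after padding with zeros. Let $\Xi_+,\Xi_-\ge0$ be its positive and negative parts, and put
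$$\Delta=\lambda^{-1/2}[e_i]_{i\in\mathcal J}\begin{bmatrix}\Xi_+\\ \Xi_-\end{bmatrix},\qquad L_2=[\,I,\,-I\,](\Pi H)^\dagger\Pi .$$
Then $E=Y+\Delta-X$ satisfies (1) with $b=0$. Applied to $R^{1/2}(Y+\Delta)$, the matrices $L_1$ and $L_2$ give $I-\Pi_{\mathcal V}$ and $\Xi$ respectively. Hence
$$L=\big[L_1+(\Xi\Pi_{\mathcal V})^\dagger(L_2-\Xi L_1)\big]R^{1/2}$$
is a left inverse of $X+E$. We have $\|(\Xi\Pi_{\mathcal V})^\dagger\|\le2$, $\|L_2\|\le4\sqrt2$ and $\|\Xi L_1a_i\|\le2\|L_1a_i\|$. Therefore $\|Le_i\|^2\lesssim\|a_i\|^2\le\lambda$, and (2) completes the proof. ∎

## Appendix B: Matrices That Resist Revision

**Proposition 1.** *There is a constant $K_3$ with the following property. If $n\ge2$ and $K_3n^{2/3}\log n\le k\le n/K_3$, then some $n\times n$ matrix $X$ with $\|X\|\le K_3$ satisfies*
$$s_k(X+E)\le K_3\,k/n\qquad\text{whenever }\|E\|_{1\to1}\le1 .$$

Throughout this appendix, $G$ is an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. A *weight* is a matrix $W=\operatorname{diag}(w_i)$ with positive integer entries and trace at most $2n$. There are at most $4^n$ weights. We first treat a fixed perturbation, and then pass to all perturbations.

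### 1) Two estimates for a fixed perturbation

The first is a weighted and shifted form of an estimate of Szarek [13].

**Lemma 3.** *For every fixed matrix $F$, weight $W$ and $12\le j\le n$,*
$$\mathbb P\big(s_j(W^{-1/2}(G+F))\le c_0j/n\big)\le e^{-j^2}.$$

*Proof.* Let $q=\lfloor j/2\rfloor$, and let $B$ consist of the first $n-q$ rows of $G+F$. Suppose that $W^{-1/2}(G+F)$ has $j$ singular values at most $t$. By interlacing, its first $n-q$ rows have at least $q$ such singular values. Taking the $q$th elementary symmetric function of their inverse Gram matrix gives
$$\Psi:=\sum_{|\mathcal I|=q}\Big(\prod_{i\in\mathcal I}w_i\Big)\det\big[(BB^\top)^{-1}\big]_{\mathcal I\mathcal I}\ge t^{-2q}.$$

Expose the rows in $\mathcal I$ last. By Jacobi's identity, the minor above is the product of the inverse squared distances from each of these rows to the span of the earlier rows. Conditionally on the earlier rows, each squared distance stochastically dominates $\chi^2_q/n$. The gamma integral gives $\mathbb E(\chi_q^2)^{-q/4}\le(K/q)^{q/4}$. By Minkowski's inequality,
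$$\|\Psi\|_{L^{q/4}}\le\frac{(2n)^q}{q!}\Big(\frac{Kn}q\Big)^q\le\Big(\frac{K'n}q\Big)^{2q}.$$
Markov's inequality bounds the probability by $(K'nt/q)^{q^2/2}$. Take $t=c_0j/n$ with $c_0$ small. ∎

**Lemma 4.** *If $F$ is fixed, $\|F\|_F^2\le c_1n$ and $K_4\sqrt n\le j\le n/K_4$, then*
$$\mathbb P\big(s_j(G+F)>K_4j/n,\ \|G\|\le3\big)\le e^{-c_1j^2}.$$

*Proof.* We use three published results.

- If $G'$ is $h\times h$ with independent $\mathcal N(0,1/h)$ entries and $j\le h/2$, then $\mathbb P(s_j(G')>Kj/h)\le Ke^{-cj^2}$ [12], [13].
- The group $SO(h)^2$ with the Frobenius metric has Ricci curvature $(h-2)/4$. If $\mathrm{Ric}-\mathrm{Hess}\,\psi\succeq\rho I$ with $\rho>0$, the probability density proportional to $e^\psi$ satisfies $\operatorname{Var}g\le\operatorname{Lip}(g)^2/\rho$. This is the Bakry–Émery criterion [18, Sec. 4.4 and App. F].
- Under a log-supermodular probability density, an increasing function and a decreasing function have nonpositive covariance. This is the FKG inequality [19].

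*Step 1: reduction to small operator norm.* Put $h=\lfloor n/2\rfloor$. After a rotation on the left, the last $h$ rows of $F$ have operator norm at most $\sqrt{2c_1}$. Condition on the other rows of $G+F$, and restrict the last $h$ rows to their kernel. The restriction is $\sqrt{h/n}\,(G'+F')$, with $G'$ as above and $F'$ fixed, and $\|F'\|\le\delta:=\sqrt{6c_1}$. We have $s_j(G+F)\le s_j(G'+F')$. For small $c_1$, the event $\|G\|\le3$ implies $\|G'+F'\|\le6$.

*Step 2: a monotone density.* Let $\mu$ be the law of the ordered singular values of $\sqrt2G'$. Relative to $\mu$, those of $G'+F'$ have density proportional to $\exp(\phi(s)-h\|s\|^2/4)$, where
$$\phi(s)=\log\mathbb E\,e^{\psi},\qquad\psi=h\operatorname{tr}\big(F'^\top O_1\operatorname{diag}(s)O_2^\top\big),$$
and $O_1,O_2$ are independent Haar orthogonal matrices. Put $\phi_0(s)=\phi(0,s_2,\dots,s_h)$. On $[0,6]^h$ we have $|\phi-\phi_0|\le6\delta h$.

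The function $\phi_0$ is even in each variable. It can be computed with $O_1,O_2\in SO(h)$, because the signs of their first columns do not affect it. For $s\in[0,6]^h$, the second derivative of $\psi$ along a geodesic $(O_1e^{tA_1},O_2e^{tA_2})$ is at most
$$6\delta h(\|A_1\|_F+\|A_2\|_F)^2\le12\delta h(\|A_1\|_F^2+\|A_2\|_F^2).$$
For small $c_1$ and large $K_4$, the Bakry–Émery criterion therefore applies with $\rho=h/8$. With the variance taken under the tilted measure, it gives for $i\ge2$
$$\partial_i^2\phi_0=h^2\operatorname{Var}\big(e_i^\top O_1^\top F'O_2e_i\big)\le16\delta^2h\le h/2 .$$
By evenness, $\partial_i\phi_0\le hs_i/2$. Hence
$$g_0(s)=\exp\big(\phi_0(s)-h\|s\|^2/4\big)\,\mathbf 1\{\max_is_i\le6\}$$
is nonincreasing in every coordinate on $[0,\infty)^h$.

*Step 3: comparison.* The density of $\mu$ is proportional to $e^{-h\|s\|^2/4}\prod_{a<b}(s_b^2-s_a^2)_+$, which is log-supermodular. The event $\mathcal A=\{s_j>K_4j/n\}$ is increasing. By the FKG inequality,
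$$\mathbb P(\mathcal A,\ s_h\le6)\le e^{12\delta h}\,\frac{\int_{\mathcal A}g_0\,d\mu}{\int g_0\,d\mu}\le e^{12\delta h}\mu(\mathcal A)\le Ke^{12\delta h-cj^2}.$$
Since $j^2\ge K_4^2n$, the lemma follows. ∎

### 2) Sparsifying the perturbation

For an integer $\nu\in[n,n^2]$, let $\mathcal F$ be the set of $n\times n$ matrices $F$ with $\|F\|_F^2\le4n$ and at most $8\nu$ nonzero entries, all in $[-1,1]\cap n^{-2}\mathbb Z$. Then $|\mathcal F|\le(3n^4)^{8\nu}$.

Given $E$ with $\|E\|_{1\to1}\le1$, define its weight $W$ by $w_i=\max\{1,\lceil\sum_j|E_{ij}|\rceil\}$. The next lemma is Maurey's sampling argument with nonuniform probabilities.

**Lemma 5.** *For all invertible $n\times n$ matrices $A_1,A_2$, some $F\in\mathcal F$ satisfies*
$$\|A_1W^{-1/2}(F-E)A_2\|_F\le3\|A_1\|_F\|A_2\|_F/\sqrt\nu .$$

*Proof.* Normalize both Frobenius norms to $1$. Put $u_{ij}=\|A_1e_i\|\,\|A_2^\top e_j\|/\sqrt{w_i}$. By Cauchy–Schwarz,
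$$\sum_{ij}|E_{ij}|u_{ij}\le\Big(\sum_{ij}\frac{|E_{ij}|}{w_i}\|A_1e_i\|^2\Big)^{1/2}\Big(\sum_{ij}|E_{ij}|\,\|A_2^\top e_j\|^2\Big)^{1/2}\le1 .$$
Independently for each nonzero entry of $E$, set $F_{ij}=E_{ij}/\pi_{ij}$ with probability $\pi_{ij}=\min\{1,|E_{ij}|(1+\nu u_{ij})\}$. Set all other entries to zero. Then $|F_{ij}|\le1$, and:

- the expected number of nonzero entries is at most $n+\nu\le2\nu$;
- $\mathbb E\|F\|_F^2\le\mathbb E\sum|F_{ij}|\le n$;
- $\mathbb E\|A_1W^{-1/2}(F-E)A_2\|_F^2=\sum u_{ij}^2\operatorname{Var}F_{ij}\le1/\nu$.

By Markov's inequality, in some outcome all three quantities are at most four times these bounds. Rounding the entries toward zero changes $F$ by at most $1/n\le1/\sqrt\nu$ in operator norm. ∎

We now transfer counts of small singular values between $E$ and $F$, by a factorization of Birman–Schwinger type.

**Lemma 6.** *Let $Y=X+E$, let $\ell\le n$ be a positive integer, and put $t=\ell/n$. Let $0<\theta\le1/3$. Suppose that $s_j(W^{-1/2}Y)\ge j/n$ for all $j>\ell$, and that $\nu\ge18n^2(1+\log n)^2/(\theta^2\ell)$. Then for some $F\in\mathcal F$, the matrix $\hat Y=X+F$ has both of the following properties.*

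*(i) If $s_\ell(W^{-1/2}Y)<t$, then $s_{\lceil\ell/2\rceil}(W^{-1/2}\hat Y)\le5t$.*

*(ii) If $4\ell\le n$ and $s_{4\ell}(\hat Y)\le t/(3\theta)$, then $s_\ell(Y)\le2t/(3\theta)$.*

*Proof.* Write $W^{-1/2}Y=O_1\operatorname{diag}(s)O_2^\top$, and put
$$\bar s_j=\max\{s_j,t\},\qquad A_1=\operatorname{diag}(\bar s)^{-1/2}O_1^\top,\qquad A_2=O_2\operatorname{diag}(\bar s)^{-1/2}.$$
Then $\|A_i\|\le t^{-1/2}$ and $\|A_i\|_F^2\le n(1+\log n)$. The matrix $J=A_1W^{-1/2}YA_2$ is diagonal with entries in $[0,1]$, and its entries beyond position $\ell$ equal $1$.

Lemma 5 gives $F$ with $A_1W^{-1/2}\hat YA_2=J+H$ and $\|H\|_F^2\le\theta^2\ell/2$. Split $H=H_0+H_1$ with $\|H_0\|\le\theta$ and $\operatorname{rank}H_1\le\ell/2$. For $z\in\ker H_1$, put $x=(I+H_0)z$ and $v=A_2z$. Then
$$A_1W^{-1/2}\hat Yv=x+(J-I)z,\qquad\|x-z\|\le\tfrac32\theta\|x\|\le\tfrac12\|x\|.\tag{4}$$

(i) Here $\bar s_j=t$ for $j\le\ell$. Require $x$ to be supported on the first $\ell$ coordinates. This leaves a subspace of dimension at least $\ell/2$. On it, (4) gives $\|v\|\ge\frac12t^{-1/2}\|x\|$ and $\|W^{-1/2}\hat Yv\|\le\frac52t^{1/2}\|x\|\le5t\|v\|$.

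(ii) Restrict $v$ to a subspace of dimension $4\ell$ on which $\|\hat Yv\|\le t\|v\|/(3\theta)$. Require $H_1z=0$, and require the first $\ell$ coordinates of both $z$ and $x$ to vanish. At least $\ell$ dimensions remain. By (4), $x=A_1W^{-1/2}\hat Yv$, so $\|x\|\le t^{1/2}\|v\|/(3\theta)$.

Put $v'=A_2x$. Since $Jx=x$, we have $Yv'=\hat Yv$. Also $\|v'-v\|\le\frac32\theta t^{-1/2}\|x\|\le\frac12\|v\|$. Thus the linear map $v\mapsto v'$ is injective, and $\|Yv'\|\le2t\|v'\|/(3\theta)$. ∎

### 3) Proof of Proposition 1

Put
$$\Lambda=\max\{1,10/c_0,2/\sqrt{c_1}\},\qquad\theta=\frac1{12K_4\Lambda},\qquad\nu=\Big\lceil\frac{18n^2(1+\log n)^2}{\theta^2k}\Big\rceil,$$
and let $X=\Lambda G$. For large $K_3$ we have $n\le\nu\le n^2$. The number of triples $(W,F,j)$ with $F\in\mathcal F$ is at most
$$\exp(Kn^2\log^3n/k)\le\exp(Kk^2/K_3^3),$$
where $K$ does not depend on $K_3$. Also $\mathbb P(\|G\|>3)\le e^{-n/2}$.

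Apply Lemmas 3 and 4 to the shifts $F/\Lambda$ and take a union bound. For large $K_3$, this yields $G$ with $\|G\|\le3$ such that, for all weights $W$, all $F\in\mathcal F$ and all $j\ge k/2$,
$$s_j\big(W^{-1/2}(X+F)\big)>\frac{10j}n,\qquad s_{4k}(X+F)\le\frac{k}{3\theta n}.\tag{5}$$

Now take any $E$ with $\|E\|_{1\to1}\le1$. Let $W$ be its weight and $Y=X+E$. Suppose that $s_\ell(W^{-1/2}Y)<\ell/n$ for some $\ell>k$. Lemma 6(i), applied to the largest such $\ell$, contradicts the first inequality in (5). Hence Lemma 6 applies with $\ell=k$. Part (ii) and the second inequality in (5) give $s_k(Y)\le8K_4\Lambda k/n$. ∎

## Appendix C: Proofs of Theorems 2(b) and 3(b)

Throughout, $\varepsilon\le M^{-3}$ and $K_5$ is a sufficiently large constant.

**Lemma 7.** *Let $m<M/K_5$ and $2m\le k\le n\le M/4$. Suppose that an $n\times n$ matrix $X$ with $\|X\|\le K_3$ has $s_k(X+E)\le\eta$ whenever $\|E\|_{1\to1}\le1$. Then there is an encoder $U$ such that every $\varepsilon$-revision $U'$ has all entries at least $1/(4M)$ and satisfies*
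$$\|U'v\|\lesssim\varepsilon\big(\eta\sqrt{n/M}+1/M\big)\|v\|$$
*on some subspace of $\mathbf 1^\perp$ of dimension at least $k/2$.*

*Proof.* Put $\beta=2\lfloor M/(2n)\rfloor\ge M/(2n)$. Let $Q\in\mathbb R^{M\times n}$ have zero-sum columns with disjoint supports of size $\beta$ and nonzero entries $\pm\beta^{-1/2}$. Complete $\mathbf 1/\sqrt M$ and $Q$ to an orthonormal basis by matrices $Q_1$ and $Q_2$ with $N-n-1$ and $M-N$ columns. With $\tau=2\varepsilon/\sqrt\beta$, define
$$U=\frac1M\mathbf 1\mathbf 1^\top+\Big[\ \tau QX,\ \ \frac{Q_1}{2M},\ \ 0\ \Big].$$
This is an encoder with entries at least $1/(2M)$. A revision $U'=U+\Delta$ has $|\Delta_{ij}|\le\varepsilon$, which gives the bound on its entries. It also has $\|\Delta\|\le2\varepsilon\sqrt M$.

For $v=(x,y,0)$ with $x\in\mathbb R^n$, the equation $Q_1^\top U'v=0$ reads $y=-2MQ_1^\top\Delta v$. Since $2M\|\Delta\|\le1/2$, it determines $y$ linearly from $x$, with $\|y\|\le8\varepsilon M^{3/2}\|x\|$.

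Let $\tau E$ consist of the first $n$ columns of $Q^\top\Delta$. Then $\|E\|_{1\to1}\le1$, and
$$\|Q^\top U'v-\tau(X+E)x\|\le\|\Delta\|\,\|y\|\le16\varepsilon\|x\|/M .$$
Restrict $x$ to a $k$-dimensional subspace on which $\|(X+E)x\|\le\eta\|x\|$. Impose the $m$ further conditions $\mathbf 1^\top v=0$ and $Q_2^\top U'v=0$. At least $k/2$ dimensions remain, and on them $\|U'v\|=\|Q^\top U'v\|\le(\tau\eta+16\varepsilon/M)\|v\|$. ∎

### 1) Proof of Theorem 2(b)

If $m\ge M/K_5$, take $U=\mathbf 1\mathbf 1^\top/M$. Every revision has $\|U'(e_1-e_2)\|\le4\varepsilon$, which suffices.

Otherwise put $k=2m$. If $m$ is below a large absolute constant, apply Lemma 7 with $n=k$, $X=0$ and $\eta=\sqrt k$. This gives $\sigma^*\lesssim\varepsilon/\sqrt M$. For larger $m$, take
$$n=\big\lfloor\min\{M/4,\ c\,(m/\log m)^{3/2}\}\big\rfloor$$
with $c$ small enough that Proposition 1 applies. Lemma 7 with $\eta=K_3k/n$ gives
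$$\sigma^*\lesssim\frac{\varepsilon m}{\sqrt{nM}}\lesssim\varepsilon\Big(\frac mM+\frac{m^{1/4}\log^{3/4}m}{\sqrt M}\Big).\qquad∎$$

### 2) Proof of Theorem 3(b)

Suppose that $U'$ has entries at least $1/(4M)$, and that $v_1,\dots,v_d\in\mathbf 1^\perp$ are orthonormal with $\|U'v_a\|\le\alpha$. Consider the vectors
$$p_\omega=\frac{\mathbf 1}N+\delta\sum_{a=1}^d\omega_av_a,\qquad\omega\in\{\pm1\}^d,\qquad\delta^2=\frac1{32M\alpha^2T}.$$
They are priors whenever $d\delta^2\le N^{-2}$.

If two sign vectors differ in one place, the $\chi^2$ divergence between their output distributions is at most $16M\delta^2\alpha^2$. The relative entropy of $T$ samples is then at most $1/2$, and by Pinsker's inequality so is the total variation distance. For uniform $\omega$, every estimator therefore gets the sign of each $\omega_a$ wrong with probability at least $1/4$. Summing over $a$, as in Assouad's lemma,
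$$\sup_p\mathbb E\|\hat p-p\|^2\ge\frac{d\delta^2}4=\frac d{128M\alpha^2T}.\tag{6}$$

If $m<M/K_5$, take $n=\lfloor M/4\rfloor$ and $k=\max\{2m,\lceil K_3n^{2/3}\log n\rceil\}$. By Proposition 1 and Lemma 7, there is an encoder all of whose revisions admit $d=\lceil k/2\rceil$ and $\alpha=K\varepsilon k/M$, with $K\ge1$. The right side of (6) is then at least $cM/(k\varepsilon^2T)$, which is the claimed bound.

If $m\ge M/K_5$, take $U=\mathbf 1\mathbf 1^\top/M$. On $\mathbf 1^\perp$ we have $U'=U'-U$, and $\|U'-U\|_F^2\le4\varepsilon^2N$. We may therefore take $d=\lfloor N/2\rfloor$ and $\alpha=3\varepsilon$. Since $M\le2N$, the right side of (6) is at least $c/(\varepsilon^2T)$. This suffices because $M/m\le K_5$.

In both cases, $T\ge M^3/\varepsilon^2$ ensures $d\delta^2\le N^{-2}$. ∎
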